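# A Homogeneous Cutting Plane Method for Oracles that Return False Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the convex feasibility problem in $\mathbb R^m$ when the separation oracle may return invalid cuts. The set is assumed to contain a ball of radius $\epsilon$ in the unit box, and the oracle never accepts an infeasible point. If $E$ calls are faulty, a homogeneous cutting plane method finds a feasible point with $O(m(\ln(2m/\epsilon)+E))$ calls and randomized polynomial work. This number of calls is optimal for $\epsilon\le 1/(5m)$. If instead each call is faulty with probability at most $p$, then for fixed $m$ the problem can be solved with $\epsilon^{-o(1)}$ calls exactly when $p<1/(\lceil m/2\rceil+1)$.

## 1 Overview

- False cuts and earlier work
- A homogeneous model in which cuts are penalties
- Convergence proof for a centroid method
- An interior point variant
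- Lower bounds
- The critical rate of false cuts
- Conclusions

## 2 Introduction

- A cutting plane method trusts its oracle. **One invalid inequality** can remove the whole feasible set.
- Mitchell, Andersen, Roos and Terlaky [12] added cuts within a homogeneous self-dual linear program. They reported that finite precision sometimes made real cuts hard to tell from spurious ones.
- We show that **homogenization** gives an optimal way to recover from false cuts, however large their error. Self-duality is not needed.

### The problem

We seek a point of a convex set $C\subseteq\mathbb R^m$, under the following assumption.

> **(A)** $C$ contains a Euclidean ball of radius $\epsilon\le1$ that lies in $[-R,R]^m$, where $R\ge1$.

Throughout, let
$$n:=m+1,\qquad L:=\ln(2\sqrt m\,R/\epsilon),\qquad k:=\lceil m/2\rceil,\qquad p^*:=\frac1{k+1}.$$

- When called at $y$, the oracle either **accepts** $y$ or returns finitely many **cuts** $a^Tz\le c$, at least one, with $a\ne0$ and $c\le a^Ty$. It may accept only if $y\in C$.
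- A cut is **genuine** if it holds on $C$, and **false** otherwise. A call is **faulty** if it returns a false cut.
- In the **budget model**, at most $E$ calls are faulty, and an adversary chooses them.
- In the **rate model**, each call is faulty with probability at most $p$, conditional on the query and the past.
- The oracle is otherwise arbitrary. It may return different genuine cuts at the same point, so a majority vote does not help.

### Earlier work

- Without faults, $\Theta(mL)$ calls are needed for small $\epsilon$ [1, 13, 19]. Cuts whose error is small compared with $\epsilon$ are covered by weak separation [7]. Restarting after each failure gives $O((E+1)mL)$ calls.
- For $m=1$ this is binary search with lies. There $O(L+E)$ calls suffice [17], and so do $O(L)$ calls at any fixed rate $p<1/2$ [6].
- The usual remedy in higher dimension is to lower the weight of the points that a reply contradicts; see [5]. Querying a centerpoint [16] of the weights gives $O(m^2L+mE)$ calls and handles rates $p<1/(m+1)$. We know of no polynomial implementation.
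- Corrupted contextual search [9, 15] is related, and [15] uses soft updates of a log-concave density. In that problem the normal of the cut is announced *before* the query is chosen.
- Conic formulations of cutting plane methods appear in [3, 12, 14]. The idea that a conic method can afford some bad steps appears in the rescaled perceptron method [4].

### Results

- In the budget model, $n(10L+7E)+1$ calls suffice, with no knowledge of $\epsilon$, $R$ or $E$ (Theorem 2). This is **optimal up to a constant** for $R=1$ and $\epsilon\le1/(5m)$ (Theorem 4).
- In the rate model, the **critical rate** is $p^*$. For large $m$ this is about twice the centerpoint bound $1/(m+1)$. Table 1 gives the details.

| Rate | Number of calls | Restrictions | Theorem |
|---|---|---|---|
| $p\le 1/(14n)$ | at most $20nL+2$ on average | none | 2 |
| $p<p^*$ | $O((R/\epsilon)^{\alpha})$ for every $\alpha>0$ | $m,p$ fixed; work not bounded | 6 |
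| $p\ge p^*$ | at least $\epsilon^{-1/m}/(9k)-1$ | $R=1$, $\epsilon\le1/2$ | 5 |
| $p<1$ | at least $\frac23\,2^{\lfloor pm/2\rfloor}-1$ | $R=1$, $\epsilon\le1/(5m)$ | 5 |

Table 1: **The rate model**

## 3 The homogeneous model

We work in the halfspace $H:=\{x=(y,t)\in\mathbb R^n:t\ge0\}$. A point with $t>0$ stands for $y/t$. The cut $a^Tz\le c$ becomes $g^Tx\le0$, with $g=(a,-c)$.

The current relaxation is described by a function $\psi$ and its level set
$$B:=\{x\in H:\psi(x)\le1\}.$$
Initially $\psi(x)=\|x\|_\infty$. The initial set $B_0$ has volume $2^m$.

Suppose the oracle is called at an interior point $\bar x$ of $B$ and returns cuts $g_1,\dots,g_r$. Then $g_i^T\bar x\ge0$, so
$$h_i^*:=\max\{g_i^Tx:x\in B\}>0 .$$
Choose any $h_i$ with $h_i^*\le h_i\le\frac{10}9h_i^*$, and **update**
$$\psi^+(x):=\psi(x)+\max\Big\{0,\ \frac{g_1^Tx}{h_1},\dots,\frac{g_r^Tx}{h_r}\Big\}.\tag{1}$$
Let $B^+$ den�ote the new level set.

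### Properties of the model

1. $\psi$ is convex, piecewise linear and positively homogeneous, and $\psi(x)\ge\|x\|_\infty$. Thus $B$ is a polytope.
2. If $x$ satisfies the new cuts, then $\psi^+(x)=\psi(x)$.
3. **Whatever the cuts are**, $\psi\le\psi^+\le2\psi$ on $H$. Indeed, $x/\psi(x)\in B$ for $x\neq0$, so $g_i^Tx\le h_i\psi(x)$.
4. Let $D\subseteq[-R,R]^m$ be a ball of radius $\epsilon$, and let
$$K:=\{(tz,t):z\in D,\ 0\le t\le1/R\}\subseteq B_0 .$$
Suppose $F$ calls have returned a cut that fails somewhere on $D$. By Properties 2 and 3, $\psi\le2^F$ on $K$, so
$$2^{-F}K\subseteq B.\tag{2}$$
5. The ball $D$ contains a cube of side $2\epsilon/\sqrt m$. Hence
$$\operatorname{vol}K=\frac{\operatorname{vol}D}{nR^n}\ge 2^m\exp(-nL).\tag{3}$$

So a false cut never removes a feasible ray. At worst it halves the part of that ray that lies in $B$.

## 4 Convergence for the feasibility problem

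Call an interior point of $B$ an **approximate center** if every closed halfspace containing it contains at least a third of the volume of $B$. The centroid is one, by Grünbaum's theorem [8].

### The algorithm

1. **Initialize** $\psi(x)=\|x\|_\infty$.
2. Find an **approximate center** $(\bar y,\bar t)$ of $B$.
3. Call the **oracle** at $\bar y/\bar t$.
4. If it accepts, **STOP**.
5. Otherwise **add the cuts** using (1), and return to step 2.

### The effect of adding a cut

The penalty in (1) is weak enough for Property 3, yet it removes a constant fraction of the volume.

**Theorem 1** *If $\bar x$ is an approximate center of $B$, then $\operatorname{vol}B^+\le\frac9{10}\operatorname{vol}B$.*

**Proof.** Let $X$ be uniform in $B$, and let $w(x):=\max\{0,g_1^Tx/h_1^*\}$. The ratio $\psi/\psi^+$ is constant on rays. Polar coordinates therefore give
$$\frac{\operatorname{vol}B^+}{\operatorname{vol}B}=\mathbb E\Big(\frac{\psi(X)}{\psi^+(X)}\Big)^n\le\mathbb E\Big(1+\tfrac9{10}w(X)\Big)^{-n},$$
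where we used $\psi\le1$ on $B$. The function $u\mapsto1-(1+u)^{-n}$ is concave and vanishes at $0$, so
$$1-\frac{\operatorname{vol}B^+}{\operatorname{vol}B}\ \ge\ \frac9{10}\int_0^1\frac{n}{(1+s)^{n+1}}\Pr[w(X)\ge s]\,ds .\tag{4}$$

Choose $x^*\in B$ with $w(x^*)=1$. The set $G:=\{x\in B:g_1^Tx\ge0\}$ has at least a third of the volume of $B$. The set $sx^*+(1-s)G$ lies in $B$, and $w\ge s$ on it. Hence
$$\Pr[w(X)\ge s]\ge(1-s)^n/3 .$$
With the substitution $v=(1-s)/(1+s)$, the integral in (4) is at least
$$\frac n3\int_0^1\frac{v^n}{1+v}\,dv\ \ge\ \frac{n}{6(n+1)}\ \ge\ \frac19 .\qquad\blacksquare$$

### Computing an approximate center

We follow Bertsimas and Vempala [1], and use two facts from [10].

- Suppose a convex body is given by a membership test, contains a known ball, and lies in a concentric ball. Then it can be sampled in time polynomial in the dimension, the logarithm of the ratio of the radii, and the inverse of the total variation error.
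- Suppose a point is at distance $\rho$ from the centroid, in the norm given by the inverse covariance matrix. Then every halfspace containing that point has at least the fraction $1/\mathrm e-\rho$ of the volume.

After $j$ calls we have $2^{-j}B_0\subseteq B\subseteq B_0$, so the first fact applies.

The mean of $M$ independent uniform points has $\mathbb E\rho^2=n/M$. It is an approximate center if $\rho\le1/30$, which fails with probability at most $900n/M$. Take $M=\lceil3600n(j+1)^2/\delta\rceil$ and total sampling error $\delta/(4(j+1)^2)$. Then all the query points are approximate centers with probability at least $1-\delta$.

The set $B\cap\{g_i^Tx\ge0\}$ has volume at least $2^{-nj}/3$ and lies in a slab of width $h_i^*/\|g_i\|$. So this width is at least $2^{-\mathrm{poly}(n,j)}$, and the ellipsoid method finds $h_i$ in polynomial time.

Thus the arithmetic work is polynomial in $m$, $1/\delta$ and the number of cuts.

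### Global convergence

**Theorem 2** *Assume that every query point is an approximate center. Let $D\subseteq[-R,R]^m$ be any ball of radius $\epsilon\le1$, with $R\ge1$. Suppose the first $N$ calls return cuts, and $F$ of them return a cut that fails somewhere on $D$. Then*
$$N\le n(10L+7F).\tag{5}$$
*In particular, under (A) the algorithm finds a point of $C$ after*

- *at most $n(10L+7E)+1$ calls in the budget model;*
- *at most $20nL+2$ calls on average in the rate model, if $p\le1/(14n)$.*

**Proof.** Theorem 1, (2) and (3) give
$$2^{-nF}\,2^m\exp(-nL)\le\operatorname{vol}B\le(9/10)^N2^m .$$
Since $1/\ln(10/9)<10$ and $\ln2/\ln(10/9)<7$, we obtain (5). Taking $D\subseteq C$ proves the claim for the budget model.

In the rate model, let $T$ be the total number of calls, and let $T_j:=\min\{T,j\}$. Let $F_j$ count the faulty calls among the first $T_j$. Then $\mathbb EF_j\le p\,\mathbb ET_j$, and (5) gives $T_j\le1+10nL+7nF_j$. As $7np\le1/2$, it follows that $\mathbb ET_j\le20nL+2$. Now let $j\to\infty$. ∎

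### Comments

1. **Optimization.** To maximize $b^Ty$ over $C$, record each accepted point $y$ and add the cut $b^Tz\ge b^Ty$. Suppose the set of $\eta$-optimal points satisfies (A). The objective cuts hold on that set until one of its points is accepted, so the same bounds apply.
2. **Infeasibility.** Suppose $E$ is known and more than $n(10L+7E)$ calls return cuts. By (5), every ball of radius $\epsilon$ in the box is cut by more than $E$ of the replies. These replies show that (A) fails.
3. **Deep and multiple cuts** need no special treatment. A call is charged once, however many false cuts it returns.

## 5 An interior point variant

A deterministic method is available at the cost of a factor $\ln n$ on each faulty call.

Vaidya's volumetric method [19] (see also [2, Section 2.3]) starts from a simplex $P_0\subset\mathbb R^n$ and maintains a polytope $P$. It requests a vector $g\neq0$ at a point $\bar x$ near the volumetric center, and adds a constraint $g^Tx\le\beta$. It also deletes constraints. We use the following properties, which hold whatever vectors are supplied.

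- **(V1)** The constraint is backed off: $\beta-g^T\bar x\ge\theta\max_{x\in P}g^T(x-\bar x)$, where $\theta\le1$ and $\theta=n^{-O(1)}$. It is placed at a fixed distance in the Dikin norm, and $P$ lies in the Dikin ellipsoid enlarged by $n^{O(1)}$.
- **(V2)** At the $j$th request, $\operatorname{vol}P\le n^{O(n)}\exp(-\Omega(j))\operatorname{vol}P_0$.
- **(V3)** The first $j$ requests take $O(j)$ Newton-type steps.

We run this method **in the homogeneous space**.

- Choose $P_0\supseteq B_0$ of volume $n^{O(n)}$.
- If $\bar t\le0$, supply $g=(0,-1)$ without calling the oracle.
- Otherwise call the oracle at $\bar y/\bar t$, and supply $g=(a,-c)$ for one of its cuts.

In both cases $g^T\bar x\ge0$.

**Theorem 3** *Under (A), in the budget model, this variant finds a point of $C$ with $O(n(L+E\ln n))$ calls and Newton-type steps.*

**Proof.** Let $K$ be as in Property 4, with $D\subseteq C$, and suppose $\rho K\subseteq P$. Deleting a constraint preserves this inclusion. So does adding a constraint with $g^Tx\le0$ on $K$, because $\beta\ge0$.

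For an arbitrary $g$, property (V1) and $g^T\bar x\ge0$ give $\beta\ge\theta\max_{x\in P}g^Tx$. Hence $\theta\rho K$ satisfies the new constraint. It also lies in $\rho K\subseteq P$.

Thus $\theta^EK\subseteq P$ at all times. Now compare (3) with (V2), use $\ln n=O(L)$, and apply (V3). ∎

## 6 Lower bounds

In this section $R=1$ and $C$ is a ball of radius $\epsilon$. An algorithm may be randomized and may use unlimited computation. It makes at most $T$ calls, and it must output a point of $C$ with probability at least $2/3$ for every admissible set and oracle. We write $e_i$ for the $i$th unit vector.

### The budget model

**Theorem 4** *If $\epsilon\le1/(5m)$, then every algorithm for the budget model has $T=\Omega(m(L+E))$.*

**Proof.** We first recall the classical bound without faults [13]. Let $b:=\lfloor\log_2(1/\epsilon)\rfloor-1$, so that $b=\Omega(L)$. Divide the box into $2^{mb}$ equal cubes, and put $C$ at the center of a random one.

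Label each cube by concatenating the $b$-bit indices of its coordinates. Give each query the label of a nearest cube. The first bit at which this label differs from that of $C$ determines a genuine coordinate cut, which the oracle returns. If the labels agree, we count the run as a success.

Each query reveals at most two new bits on average, and success requires all $mb$ bits. Counting the output as a query, Markov's inequality gives $T+1\ge mb/3$.

Next, let $C_0,C_1,\dots,C_m$ be the disjoint balls with centers $0,e_1/2,\dots,e_m/2$. Consider the following rule.

- If some $y_i>\epsilon$, return $z_i\le y_i$. This can be false only for $C_i$.
- Otherwise return $\sum_iz_i\ge\sum_iy_i$. The right side is at most $1/5$, and the left side is at least $3/10$ on $C_1,\dots,C_m$. So this can be false only for $C_0$.

Choose $C$ uniformly from these balls. The oracle follows the rule until doing so would exceed its budget, and is truthful afterwards.

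Run the algorithm against the rule alone. At most $T/(E+1)$ balls receive more than $E$ false cuts, and the output lies in at most one ball. For each of the remaining balls, this is the actual run and it fails. Hence
$$\frac{T/(E+1)+1}{m+1}\ge\frac23,\qquad\text{so}\qquad T\ge\frac{(2m-1)(E+1)}3 .$$
The two bounds together prove the theorem. ∎

### The rate model

**Lemma 1** *Let $C$ be random. Suppose that to each point $y$ we assign a distribution of cuts at $y$, not depending on $C$, and an event "$C$ is exposed at $y$" of probability at most $\zeta$. Suppose that whenever $C$ is not exposed at $y$, we have $y\notin C$ and the random cut is false with probability at most $p$. Then every algorithm for the rate model has $(T+1)\zeta\ge2/3$.*

**Proof.** Let the oracle answer truthfully when $C$ is exposed, and draw from the given distribution otherwise. This oracle is admissible.

Compare with the run in which every reply is drawn from the distributions. That run is independent of $C$, and the two runs agree until $C$ is exposed. So success requires $C$ to be exposed at one of the $T$ queries of that run or at its output. ∎

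**Theorem 5** *Every algorithm for the rate model satisfies the following bounds.*

1. *If $p\ge p^*$ and $\epsilon\le1/2$, then $T+1\ge\epsilon^{-1/m}/(9k)$.*
2. *If $p<1$ and $\epsilon\le1/(5m)$, then $T+1\ge\frac23\,2^{\lfloor pm/2\rfloor}$.*

**Proof of part 1.** Put $\delta:=\epsilon^{1/m}$. The claim is trivial unless $\delta\le1/2$. Let $C$ be centered at $(s,s^2,\dots,s^m)$, with $s$ uniform in $[-1/2,1/2]$.

*Polynomials as cuts.* Fix a query $y$. For a polynomial $P(u)=a_0+\sum_{j=1}^ma_ju^j$, define
$$\Lambda(P):=a_0+a^Ty,\qquad a=(a_1,\dots,a_m).$$
If $P$ is nonconstant and $\Lambda(P)\ge0$, associate with it the cut $a^Tz\le a^Ty$. For $z\in C$,
$$a^Tz-a^Ty\le P(s)+\epsilon\|a\|.\tag{6}$$

Suppose $s$ is farther than $3\delta$ from every complex root $r$ of $P$. Then $|s-r|>\delta(1+|r|)$ for each root, as one checks separately for $|r|\le2$ and $|r|>2$. The norm $\|a\|$ is at most the modulus of the leading coefficient times $\prod_r(1+|r|)$. Therefore
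$$|P(s)|>\delta^m\|a\|=\epsilon\|a\| .$$
By (6), if also $P(s)<0$, then the cut is genuine and $y\notin C$.

We now choose the distribution of cuts. All the polynomials used have degree at most $2k-1\le m$.

*Case 1: $\Lambda(Q^2)\le0$ for some nonzero $Q$ of degree less than $k$.* This $Q$ is nonconstant, since $\Lambda(1)=1$. Return the cut of $P=-Q^2$.

*Case 2: there is no such $Q$.* Then $\Lambda(Q_1Q_2)$ is an inner product on the polynomials of degree less than $k$. So there is a monic $\omega$ of degree $k$ with $\Lambda(\omega Q)=0$ for every $Q$ of degree less than $k$.

As in Gaussian quadrature [18], $\omega$ has $k$ distinct real roots. To see this, let $Q$ be the product of the factors $u-r$ over its real roots of odd multiplicity. If $\deg Q<k$, then $\deg Q\le k-2$ by parity. The nonzero polynomial $\omega Q$ is then nonnegative and of degree at most $2k-2$, so it is a sum of squares. This gives $\Lambda(\omega Q)>0$, a contradiction.

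Let the roots be $r_1<\dots<r_k$, and put $r_0=-\infty$ and $r_{k+1}=\infty$. For $i=0,\dots,k$, define
$$P_i(u):=\pm\,\omega(u)\prod_{\substack{1\le j\le k\\ j\ne i,\,i+1}}(u-r_j).$$
This polynomial changes sign only at the finite endpoints of $(r_i,r_{i+1})$. Choose the sign so that it is positive exactly on that interval. The product has degree less than $k$, so $\Lambda(P_i)=0$. Return the cut of $P_i$, with $i$ uniform.

*Conclusion.* In either case the polynomials used have at most $k$ distinct roots in total. Call $C$ exposed if $s$ is within $3\delta$ of one of them. This has probability at most $6k\delta$.

Suppose $C$ is not exposed. In Case 1 we have $P(s)<0$. In Case 2 we have $P_i(s)<0$ for $k$ of the $k+1$ indices. So $y\notin C$, and the cut is false with probability at most $p^*$. Lemma 1 completes the proof.

**Proof of part 2.** Let $\ell:=\lfloor pm/2\rfloor$, which we may assume is positive. Let $C$ be centered at $\frac12\sum_{i\in J}e_i$, where $J$ is a random set of $\ell$ indices. For a query $y$, put $I:=\{i:y_i>\epsilon\}$.

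- If $|I|\ge m/2$, return $z_i\le y_i$ for a uniform $i\in I$. This can be false only if $i\in J$, which has probability at most $2\ell/m\le p$. Also $y\notin C$, because $I\not\subseteq J$. No set is exposed.
- If $|I|<m/2$, return $\sum_{i\notin I}z_i\ge\sum_{i\notin I}y_i$, and call $C$ exposed if $J\subseteq I$. This has probability at most $2^{-\ell}$. If $C$ is not exposed, the left side is at least $3/10$ on $C$ and the right side is at most $1/5$.

Apply Lemma 1 with $\zeta=2^{-\ell}$. ∎

## 7 The critical rate

We now show that the rate $p^*$ in Theorem 5 cannot be lowered.

A centerpoint of all the remaining candidates is guaranteed only depth $1/(m+1)$. Instead, we select a small part of the candidates around which some point has depth close to $p^*$.

We use the following form of van Kampen's theorem [20]; see also [11, Chapter 5].

> *Given $k+1$ disjoint triples of points in $\mathbb R^m$, with $m\le2k$, we can choose two distinct points $u_i,v_i$ from each triple so that $\operatorname{conv}\{u_0,\dots,u_k\}$ meets $\operatorname{conv}\{v_0,\dots,v_k\}$.*

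Say that sets $U_1,\dots,U_N$ **$q$-surround** a point $y$ if every open halfspace with $y$ on its boundary contains more than $qN$ of them.

### Finding a deep point

**Lemma 2** *Let $q<p^*$. Let $\pi$ be a probability measure on $\mathbb R^m$ that gives zero mass to every hyperplane. Then some point is $q$-surrounded by finitely many open balls, each of positive mass.*

**Proof.** Choose $r\ge2$ with $(r-1)/(r(k+1))>q$. We construct $r$ pairs of intersecting simplices, each pair very close to one simplex of the previous pair.

Start with $W_{0i}:=\mathbb R^m$ for $i=0,\dots,k$. At stage $j=1,\dots,r$, the sets $W_{j-1,i}$ are open and have positive mass. Choose three points of the support of $\pi$ in each of them, with all $3(k+1)$ points in general position. This is possible because hyperplanes have mass zero.

Van Kampen's theorem gives points $u_{ji},v_{ji}\in W_{j-1,i}$ and convex combinations
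$$\sum_i\lambda_iu_{ji}=\sum_i\mu_iv_{ji}.\tag{7}$$
By general position, at least $m+2$ of these coefficients are positive.

Let $f$ be affine, with $f(u_{ji})=0$ and $f(v_{ji})\le0$ for all $i$. By (7), $f$ vanishes at every point that has a positive coefficient, and so $f\equiv0$. By compactness there is therefore a number $c_j>0$ such that, for affine $f$,
$$\|\nabla f\|=1\ \text{ and }\ \max_if(v_{ji})\le0\quad\Longrightarrow\quad\max_i|f(u_{ji})|\ge c_j.\tag{8}$$
Put $\rho_j:=c_j/(2k+2)$. Let $W_{ji}$ be the intersection of $W_{j-1,i}$ with the open ball of radius $\rho_j$ about $u_{ji}$. It is a neighborhood of a point of the support, so it has positive mass. This completes stage $j$.

Let $y$ be the mean of $u_{r0},\dots,u_{rk}$, and let $f$ be affine with $f(y)=0$ and $\|\nabla f\|=1$. We claim that $\max_if(v_{ji})\le0$ for **at most one** stage $j$.

Suppose it holds for two stages $j<l$. Both $v_{li}$ and $u_{ri}$ lie in $W_{ji}$, so they are within $\rho_j$ of $u_{ji}$. Hence
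$$f(u_{ji})\le\rho_j\ \text{ for all } i,\qquad\sum_if(u_{ji})\ge-(k+1)\rho_j .$$
These inequalities give $|f(u_{ji})|\le(2k+1)\rho_j<c_j$ for all $i$, contradicting (8).

Thus $f$ is positive at $r-1$ or more of the $r(k+1)$ points $v_{ji}$. The $(r-1)$st largest of these values is a continuous positive function of $\nabla f$ on the unit sphere, so it is at least some $\rho>0$. The open balls of radius $\rho$ about the points $v_{ji}$ have positive mass and $q$-surround $y$. ∎

The next lemma makes this uniform. Volume is now normalized so that $[-1,1]^m$ has volume one.

**Lemma 3** *Let $q<p^*$ and $0<\gamma\le1/2$. There is a constant $c=c(m,q,\gamma)>0$ with the following property. For every Borel set $S\subseteq[-1,1]^m$ of volume $v>0$, some point is $q$-surrounded by finitely many subsets of $S$, each of volume at least $cv^{1+2\gamma}$.*

**Proof.** Let $M$ be the supremum of $\operatorname{vol}(S\cap P)/(\operatorname{vol}P)^\gamma$ over all convex bodies $P$. Then $v\le M\le1$. Choose $P$ for which the ratio is at least $M/2$, and put $w:=\operatorname{vol}(S\cap P)$.

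Since $\operatorname{vol}P\ge w$, we have $w\ge(v/2)w^\gamma$. Hence
$$w\ge(v/2)^{1/(1-\gamma)}\ge(v/2)^{1+2\gamma}.\tag{9}$$
Also, for every convex body $P'\subseteq P$,
$$\operatorname{vol}(S\cap P')\le2w\,(\operatorname{vol}P'/\operatorname{vol}P)^\gamma.\tag{10}$$

By John's theorem, an affine map places $P$ between the balls of radii $1$ and $m$ about the origin. Let $\pi$ be the image of the uniform distribution on $S\cap P$. By (10), $\pi$ gives mass at most $A\eta^\gamma$ to every open slab of width $\eta$, where $A$ depends only on $m$.

Let $\mathcal M$ be the set of all probability measures on the closed ball of radius $m$ that satisfy this slab condition. The mass of an open set is lower semicontinuous under weak convergence. So $\mathcal M$ is weakly closed, and hence weakly compact. Its members give zero mass to hyperplanes.

For each $\nu\in\mathcal M$, Lemma 2 gives a point $q$-surrounded by open balls whose masses all exceed some $c_\nu>0$. The measures that give each of these balls mass greater than $c_\nu$ form a weakly open neighborhood of $\nu$. Finitely many such neighborhoods cover $\mathcal M$.

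Consequently $\pi$ has surrounding balls of mass at least a constant $c'(m,q,\gamma)>0$. Map them back and intersect them with $S\cap P$. The resulting sets have volume at least $c'w$, and (9) completes the proof. ∎

### The algorithm

Rescale so that $R=1$. Fix $q$ with $p<q<p^*$, and an integer $\ell$.

1. **Initialize** $S:=[-1,1]^m$.
2. Find a point $y$ as in Lemma 3.
3. Call the **oracle** $\ell$ times at $y$. If it accepts, **STOP**.
4. Take one cut from each reply. **Delete** from $S$ every point that violates more than $q\ell$ of these cuts.
5. Return to step 2.

### Global convergence

**Theorem 6** *Fix $m$, $p<p^*$, $\alpha>0$ and $0<\delta<1$. Under (A), with $\epsilon$ and $R$ known, there is an algorithm for the rate model that finds a point of $C$ with probability at least $1-\delta$ using $O((R/\epsilon)^\alpha)$ calls. The constant depends on $m$, $p$, $\alpha$ and $\delta$. No bound on the arithmetic work is claimed.*

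**Proof.** Use Lemma 3 with $\gamma:=\min\{1/2,\alpha/(3m)\}$.

Each cut at $y$ is violated throughout an open halfspace with $y$ on its boundary. This halfspace contains more than the fraction $q$ of the surrounding sets. By double counting, one of those sets lies in more than $q\ell$ of the $\ell$ halfspaces, and is deleted. So each completed round removes volume at least $c(\operatorname{vol}S)^{1+2\gamma}$.

Call a round *bad* if more than $q\ell$ of its calls are faulty. Until a bad round occurs, no point of $C$ is deleted, and so
$$\operatorname{vol}S\ge v_0:=\big(\epsilon/(R\sqrt m)\big)^m .$$
Each such round multiplies the volume by at most $1-cv_0^{2\gamma}$. Hence the oracle accepts within
$$J:=1+\big\lceil c^{-1}v_0^{-2\gamma}\ln(1/v_0)\big\rceil$$
rounds, unless one of these rounds is bad.

By the Azuma–Hoeffding inequality, a round is bad with probability at most $\exp(-2\ell(q-p)^2)$. Take $\ell:=\lceil\ln(J/\delta)/(2(q-p)^2)\rceil$. The failure probability is then at most $\delta$. Since $2\gamma m<\alpha$, the number of calls is $J\ell=O((R/\epsilon)^\alpha)$. ∎

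Theorems 5 and 6 together determine the critical rate.

**Corollary** *Fix $m$ and $p$, and let $R=1$. As $\epsilon\to0$, the problem can be solved with probability $2/3$ using $\epsilon^{-o(1)}$ calls if and only if*
$$p<\frac1{\lceil m/2\rceil+1}.$$

For example, in the plane every rate below $1/2$ can be tolerated in this sense, as on the line. In three dimensions the limit is $1/3$.

## 8 Conclusions

- In the homogeneous model, a faulty call costs only **$O(m)$ additional calls**, whatever its error and whatever the accuracy required. The method uses randomized polynomial work, and its number of calls is optimal up to a constant for $R=1$ and $\epsilon\le1/(5m)$.
- A deterministic **volumetric** variant pays $O(m\ln(m+1))$ calls and Newton-type steps for each faulty call.
- Random faults at rate $1/(14(m+1))$ cost only a constant factor. At rate $1/(\lceil m/2\rceil+1)$, **no method** is polynomial in $m$ and $\ln(1/\epsilon)$.
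- In fixed dimension, this last rate is the **exact threshold** for solving the problem with $\epsilon^{-o(1)}$ calls. For rates from $1/(m+1)$ up to the threshold, we have not proved a bound polynomial in $\ln(1/\epsilon)$, and that question remains open.
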